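# Computable Theory Discovery and the Strength of Mathematical Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Kelly and Glymour showed that an ideal theorist can converge piecemeal to the Πₙ₊₁ theory of any world from Πₙ data. Their theorist performs an uncomputable consistency test, and they asked whether the test can be avoided. We determine when it can. For worlds satisfying elementary arithmetic, and for each n ≥ 1, the answer is governed by mathematical induction. One computable theorist succeeds in every world in which Σₙ induction reaches an infinite number, in a sense made precise below. In every other world, a successful theorist can solve the halting problem from its data. Among the usual fragments of arithmetic, taken as background knowledge, computable discovery is possible exactly for those that prove parameter-free Σₙ induction. We also characterize computable discovery over arbitrary collections of countable structures. We show that solvability given a single background axiom is Π¹₁-complete, and that a computable theorist who is reliable given Peano arithmetic must, on some data from the natural numbers, contradict Peano arithmetic infinitely often.

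## 1. Introduction: Two Kinds of Induction

Empirical induction leads from observations to theories that the observations do not entail. Mathematical induction is a principle of deductive proof. The two are usually thought to share little besides a name. This paper shows that, for a theorist who is a machine, the reach of the first can be measured exactly by the strength of the second.

The link arises because conjectures have consequences. Suppose a scientist need only settle each question eventually, with no stage at which all are settled. If she keeps a list of separate answers, an error about one question does no harm to the others. If she announces a *theory*, matters are different. Her latest guesses may jointly entail something she rejected long ago, or may be inconsistent. This can happen infinitely often, although every particular error is eventually withdrawn.

An ideal scientist guards against this by checking what her guesses entail. A machine cannot in general verify that one sentence fails to entail another. It can, however, look for evidence of consistency in the world it studies. We shall see that Σₙ induction is what puts such evidence into Πₙ data.

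## 2. Induction without a Consistency Test

Theorem 1 of Kelly and Glymour [9] says that Πₙ₊₁ theories can be discovered from Πₙ data in the piecemeal, or AE, sense. For n = 0 and languages without function symbols, a computable theorist suffices [10]. The general computable case is left open in [9], where it is singled out as the central computational question about AE identification. The same consistency test occurs in Osherson and Weinstein's passage from detecting individual truths to discovering theories [19].

The closest later work concerns the assessment of given hypotheses. Osherson, Stob and Weinstein [18] construct a computable method that detects the truth value of a sentence, relative to first-order background knowledge, whenever any method can. Kelly [8] characterizes many kinds of inductive success in topological and recursion-theoretic terms. Kelly and Schulte [11] show that a machine can reliably test a theory whose predictions it cannot derive. In our problem each hypothesis is trivial to assess, since one believes it until it is refuted. The whole difficulty lies in controlling the consequences of the conjectures.

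We prove five theorems.

- **Theorem 1** gives a necessary and sufficient condition for computable discovery over any collection of countable structures.
- **Theorem 2**, the main result, divides the models of elementary arithmetic according to how far Σₙ induction reaches. One computable theorist succeeds in all worlds of the first kind. Success in any world of the second kind solves the halting problem.
- **Theorem 3** is an effective AE hierarchy theorem. In particular, given Σₖ induction as background knowledge, a machine can discover Πₙ₊₁ theories from Πₙ data if and only if n ≤ k.
- **Theorem 4** shows that the boundary between solvable and unsolvable problems is Π¹₁-complete.
- **Theorem 5** shows that reliability can require a machine to contradict its own background knowledge.

To our knowledge, the connection between theory discovery and the induction hierarchy is new. The tools from the metamathematics of arithmetic are classical, and are credited where they are used.

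## 3. Formal Preliminaries

### 3.1. Languages

Let L be a first-order language with identity and a finite vocabulary. The classes Π₀ and Σ₀ consist of the quantifier-free formulas. A Σₘ₊₁ formula is a Πₘ formula preceded by a possibly empty block of existential quantifiers, and Πₘ₊₁ is defined dually. We identify alphabetic variants and perform the usual prenex operations without comment. A single letter may stand for a tuple.

Fix n ≥ 1. The *evidence formulas* are the Πₙ formulas. The *hypotheses* are the Πₙ₊₁ sentences. In [9] these classes are closed under logical equivalence, and open hypotheses are read universally. Since logical equivalence is recursively enumerable (r.e.), neither difference affects our results.

### 3.2. Worlds and Data

A *world* is a countable L-structure M. An *environment* for M is an ω-sequence listing exactly the evidence formulas satisfied by some assignment g of the variables *onto* M.

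A finite data sequence *verifies* the formula ∃y β(v,y), where β is Πₙ, if it contains β(v,w) for some variables w. Thus a Σₙ₊₁ formula is true under g just in case it is eventually verified. A hypothesis is *refuted* when its negation is verified.

Suppose σ is a finite data sequence with free variables x, and τ extends σ. Then τ^∃(x) denotes the Σₙ₊₁ formula obtained by conjoining the members of τ and existentially quantifying the free variables other than x.

### 3.3. Theorists and Identification

A *theorist* θ maps finite data sequences to decision procedures for sets of axioms. We write θ(σ) for the set of axioms.

> θ *identifies* M ⇔ for each environment t for M and each hypothesis h, all but finitely many initial segments σ of t satisfy: θ(σ) ⊨ h iff M ⊨ h.

A theorist identifies a collection of worlds if it identifies each member. Mod(T) is the collection of countable models of T. The halting problem is denoted 0′, Turing reducibility is denoted ≤_T, and X ⊕ Y is the join of X and Y.

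### 3.4. Arithmetical Worlds

Except in Section 5, the vocabulary is {0, 1, +, ×, <}. PA is Peano arithmetic and ℕ is its standard model. Elementary arithmetic, EA, is IΔ₀ + exp, that is, induction for bounded formulas together with the totality of exponentiation. (We shall have no occasion to discuss the convergence criterion also called EA in [9].) An element of a model is *standard* if a numeral denotes it, and *infinite* otherwise. We do not distinguish numbers from their numerals.

IΣₖ and IΠₖ are the induction schemes for Σₖ and Πₖ formulas. IΣₖ⁻ and IΠₖ⁻ are their parameter-free versions. BΣₖ is the collection scheme for Σₖ formulas δ:

∀x<z ∃y δ → ∃w ∀x<z ∃y<w δ.

All these theories are understood to include EA.

For a formula ψ(i,x,z), let Ind_ψ(x,z) express induction up to z:

[ψ(0,x,z) & ∀i<z (ψ(i,x,z) → ψ(i+1,x,z))] → ψ(z,x,z).

If ψ is Σₙ, then Ind_ψ is Σₙ₊₁ by prenex operations alone. It holds trivially when z is standard. Our central notion asks that it also hold somewhere beyond the standard numbers. The formulas in the definition have no free variables besides those shown.

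> A model M of EA is *n-inductive* ⇔ for each Σₙ formula ψ(i,x,z) and each Σₙ₊₁ formula α(x) satisfiable in M, there are an element a and an infinite element d such that M ⊨ α(a) & Ind_ψ(a,d).

Every nonstandard model of IΣₙ is n-inductive. So is every recursively saturated model of EA.

## 4. Basic Facts

We rely on the following known results.

**F1** [3]. In EA, each bounded formula is equivalent both to a Σ₁ formula and to a Π₁ formula.

Hence, above level 0, our classes agree over EA with the usual arithmetical classes, in which bounded quantifiers in the matrix are not counted. The translations are effective. We use them tacitly whenever only truth in models of EA is at issue.

**F2** [4]. EA is finitely axiomatizable, codes finite sequences, and has universal Σₘ formulas and a Σₘ truth predicate for each m ≥ 1. EA has a Π₂ axiomatization, and BΣₙ has a Πₙ₊₂ axiomatization. BΣₖ₊₁ implies IΣₖ, which implies BΣₖ and is equivalent to IΠₖ.

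The axiomatizations exist in our strict sense as well. By F1, bounded formulas are absolute between nested models of EA. So EA is preserved under unions of chains, and therefore has universal-existential axioms. The remaining axioms of BΣₙ can then be translated by F1.

**F3.** IΣₙ proves Prov_EA(⌜ρ⌝) → ρ for each Πₙ₊₂ sentence ρ (Leivant [12], Ono [17]). Each Σₙ₊₂ sentence provable in IΣₙ is provable in IΣₙ⁻ (Kaye, Paris and Dimitracopoulos [7]).

**F4** (Paris and Kirby [20], Lessan [13]; see [6], Chapter 10). Let M ⊨ PA and a ∈ M. Let D consist of the elements Σₙ-definable from a, and let I be the downward closure of D. Then D is a Σₙ-elementary substructure of M, I is a Σₙ₋₁-elementary substructure of M, and I ⊨ EA + BΣₙ.

**F5** (the cone avoidance theorem of Jockusch and Soare [5], relativized). If X does not compute 0′, then each consistent theory r.e. in X has a completion Y such that X ⊕ Y does not compute 0′.

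## 5. Empirical Tests of Consistency

In this section L is arbitrary. We first say what it is for a world to supply evidence that one hypothesis does not entail another.

A *test* consists of a Σₙ₊₁ formula γ(x), called its *guard*, and for each hypothesis φ a set C(φ) of Σₙ₊₁ formulas in the variables x. A *test system* is a sequence of tests (γᵢ, Cᵢ). It is *X-effective* if γᵢ is computable from i and the relation χ ∈ Cᵢ(φ) is r.e. in X. It is *effective* if X can be taken computable.

An *instance* of the system in M is a pair (i,a) such that M ⊨ γᵢ(a). The instance *passes* φ if M ⊨ χ(a) for some χ ∈ Cᵢ(φ).

> The system is *adequate* for M ⇔
>
> (T1) each instance in M passes every hypothesis true in M, and
>
> (T2) for each hypothesis h false in M, some instance in M passes no hypothesis that entails h.

**Theorem 1:** Let K be any collection of worlds and X any oracle. Some X-computable theorist identifies K ⇔ some X-effective test system is adequate for every member of K.

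To obtain a theorist from a test system, we appoint an instance as referee for each refuted hypothesis h, and replace it if it is caught passing something that entails h. For the converse, we use a locking argument of the kind introduced by Blum and Blum [1] and adapted to structures in [19].

**Proof of Theorem 1:** We begin with the locking argument.

**Lemma 1:** Suppose that on each environment for M, all but finitely many conjectures of θ have property P. Then there are a finite data sequence σ and a tuple a satisfying σ in M such that θ(τ) has P whenever τ extends σ and M ⊨ τ^∃(a).

*Proof of lemma:* Suppose not. Build a data sequence and a satisfying assignment in rounds, starting from the empty sequence. In round s, first extend both so that θ's conjecture lacks P. Then extend the assignment so that its domain contains the s-th variable and its range contains the s-th element in an enumeration of M, using at least one new variable. Append v = v for each newly assigned variable v. Finally, append those of the first s evidence formulas whose variables are assigned and which are true. The result is an environment for M on which P fails infinitely often. □

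*Proof of theorem resumed:* (⇒) Let θ be X-computable and identify K. Take one test for each finite data sequence σ. Its guard is the conjunction of σ, and

C_σ(φ) = {τ^∃ : τ extends σ and θ(τ) ⊨ φ}.

The system is X-effective, by the completeness theorem.

Let M ∈ K. If a satisfies σ, then σ and a extend to an environment and an assignment onto M. On that environment θ eventually entails any given true hypothesis. This yields (T1). For (T2), apply Lemma 1 to the property of not entailing h.

(⇐) Enumerate the hypotheses as h₀, h₁, …. Also enumerate the *candidates*, which are the pairs (i,v) where v is a tuple of variables of the length required by γᵢ. After s data, make the following definitions.

- Candidate (i,v) *has passed* φ if χ(v) has been verified for some χ placed in Cᵢ(φ) during the first s steps of the enumeration of the system.
- A candidate is *discredited for h* if it has passed some φ such that φ → h has a logical proof with code at most s.
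- The *referee for h* is the earliest of the first s candidates whose guard has been verified and which is not discredited for h, if there is one.
- φ(k,s) is the conjunction of the unrefuted hⱼ with j < k.
- k is *acceptable* if each refuted hⱼ with j < k has a referee, and that referee has passed φ(k,s).

Note that 0 is acceptable. The theorist conjectures φ(k,s) for the greatest acceptable k ≤ s. This is computable in X.

Fix M ∈ K and an environment with assignment g. Let h be false. By (T2), and because g is onto, there is a first candidate that denotes an instance passing nothing that entails h. Its guard is eventually verified, and it is never discredited for h. Each earlier candidate either has a false guard or is eventually discredited for h. So this candidate becomes the permanent referee for h.

Now fix k. Eventually φ(k,s) is the conjunction of the true hⱼ with j < k, and the false hⱼ with j < k have their permanent referees. By (T1), these referees all eventually pass the conjunction. So k is acceptable from some stage on. Hence the value chosen by the theorist tends to infinity.

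It follows that each true hypothesis is a conjunct of almost every conjecture. If h is false, almost every conjecture is passed by the permanent referee for h, and so does not entail h. □

The consistency test of [9] corresponds to one particular system. Take a test for each h, with guard ¬h, that passes φ just in case φ does not entail h. This system is 0′-effective and adequate for all worlds. So **some theorist computable in 0′ identifies every world.**

## 6. Arithmetical Worlds: The Induction Theorem

**Theorem 2:** For each n ≥ 1 there is a computable theorist θₙ such that, for every countable model M of EA:

(a) if M is n-inductive, then θₙ identifies M;

(b) if M is not n-inductive, then 0′ ≤_T θ ⊕ t for every theorist θ that identifies M and every environment t for M.

The idea of (a) is to find inside M a table describing a smaller world. Induction up to an infinite number yields a table long enough to describe an entire Σₙ-elementary substructure. We arrange for that substructure to contain a counterexample to a given false hypothesis h. Nothing true in the substructure can entail h, and a finite amount of data can show that the table makes a hypothesis true there. Extracting a model from a sequence of infinite length is a familiar device, used for example in Kripke's proof of incompleteness [21].

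For (b), the failure of induction gives a Σₙ₊₁ definition of the standard numbers. A hypothesis can then say that a given machine never halts in a standard number of steps.

**Proof of Theorem 2:** Part (a) rests on two lemmas about tables.

By F2, fix a Πₙ₋₁ formula U (a bounded formula if n = 1) with the following property. From each Σₙ formula δ(x,x′,y) one can compute an *index* k such that

EA ⊢ δ(x,x′,y) ↔ ∃v U(k,x,x′,y,v).

Using Cantor pairing, regard each number j as a triple ⟨j₀,j₁,j₂⟩ whose components are at most j. Entries of a coded sequence are bounded by its code.

Within a model of EA, a *table of length c for a* is a triple (u,p,q) such that:

- u < 2^c, with binary digits u(0), …, u(c−1), the most significant first;
- p and q code sequences p(0), …, p(c) and q(0), …, q(c−1), and p(0) = a;
- for each j < c, if u(j) = 1 then U(j₀, p(j₁), p(j₂), p(j+1), q(j)).

Think of j as a request for a witness, and of u(j) as recording whether the request has been met. The table is *full* if also:

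- for each j < c, if u(j) = 0 then ∀y∀v ¬U(j₀, p(j₁), p(j₂), y, v).

Being a table is a Πₙ₋₁ condition (bounded if n = 1). Being a full table is a Πₙ condition.

Let ψ₀(i,x,z) be a Σₙ formula saying that there is a table (u,p,q) for x with u ≥ i, whose length is the greatest c such that 2^c ≤ z. Write Ind₀ for the corresponding formula Ind_ψ₀.

**Lemma 2:** If M ⊨ EA, d is infinite, and M ⊨ Ind₀(a,d), then M contains a full table of infinite length for a.

*Proof of lemma:* We use the standard device of maximizing a binary string. Let c be greatest such that 2^c ≤ d. Then c is infinite. The formula ψ₀(0,a,d) holds, since we may take u = 0. The formula ψ₀(d,a,d) fails, since u < 2^c ≤ d in any table of length c. So Ind₀(a,d) yields an i at which ψ₀ holds, while it fails at i+1. Thus there is a table (u,p,q) of length c for a with the largest possible u.

Suppose that u(j) = 0 and U(j₀, p(j₁), p(j₂), y, v). Change p(j+1) to y, q(j) to v, u(j) to 1, and all later digits of u to 0. The requests before j mention none of the changed entries. Request j is now met, since j₁, j₂ ≤ j. So we have a table with a larger u, which is impossible. □

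**Lemma 3:** From each hypothesis φ one can compute a formula Pass_φ(c,u), equivalent in EA to a Σ₁ formula, with the following properties. Let (u,p,q) be a full table of length c in a model M of EA.

(i) If M ⊨ φ, then M ⊨ Pass_φ(c,u).

(ii) If c is infinite, then M_p = {p(j) : j standard} is a Σₙ-elementary substructure of M.

(iii) If c is infinite and M ⊨ Pass_φ(c,u), then M_p ⊨ φ.

*Proof of lemma:* Write φ as ∀x₁…∀xᵣ η, where η is Σₙ and r ≥ 1. Let k be an index for the formula δ(x,x′,y) saying that η holds of the r-tuple coded by x. Let Pass_φ(c,u) be

∀j<c (j₀ = k → u(j) = 1).

(i) If φ is true, δ holds of all arguments. So by fullness, every request j < c with j₀ = k is met.

(ii) Let δ′ be any Σₙ formula, with index k′. Suppose M ⊨ ∃y δ′(p(l),p(m),y), where l and m are standard. Then j = ⟨k′,l,m⟩ is standard, so j < c. By fullness u(j) = 1, so p(j+1) is a witness in M_p.

In particular, M_p contains 0 and 1 and is closed under addition, multiplication, pairing and projections. By pairing parameters, we see that every Σₙ formula with parameters in M_p that has a solution in M has one in M_p. The Tarski–Vaught criterion gives (ii).

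(iii) Any r-tuple from M_p is coded by some p(l) with l standard. The request ⟨k,l,0⟩ is met, so η holds of the tuple in M. By (ii), it holds in M_p. □

*Proof of (a):* Take one test for each hypothesis h. Write ¬h as ∃x₁…∃xᵣ β, where β is Πₙ and r ≥ 1. Let α_h(x) say that β holds of the tuple coded by x. The guard of the test is

α_h(x) & "(u,p,q) is a full table of length c for x",

and C_h(φ) = {Pass_φ(c,u)}. This system is effective. Let θₙ be the theorist built from it in Theorem 1.

By Lemma 3(i), (T1) holds in every model of EA.

Suppose M is n-inductive and h is false in M. Then α_h is satisfiable, so M ⊨ α_h(a) & Ind₀(a,d) for some a and some infinite d. Lemma 2 provides an instance whose table for a has infinite length. The substructure M_p contains the tuple coded by a, so M_p ⊨ ¬h by Lemma 3(ii). By Lemma 3(iii), each hypothesis passed by this instance is true in M_p. Hence none of them entails h. This is (T2).

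*Proof of (b):* Let ψ and α witness that M is not n-inductive. Put

χ(z) = ∃x (α(x) & Ind_ψ(x,z)), and h = ¬∃x α(x).

Then χ is Σₙ₊₁ and defines exactly the standard elements of M. The sentence h is a hypothesis false in M.

Let ν be the conjunction of the universal axioms for discretely ordered commutative semirings with least element 0. It holds in M and proves every true quantifier-free sentence. Also ν ⊨ ∀x Ind_ψ(x,k) for each numeral k, by k applications of modus ponens. Hence

(∗) ν & ¬h ⊨ χ(k), for each numeral k.

By the Matiyasevich–Robinson–Davis–Putnam theorem, there are polynomials P and Q with natural number coefficients such that e ∈ 0′ iff P(e,y) = Q(e,y) has a solution y = (y₁, …, yᵣ) in ℕ. Let φₑ be the hypothesis

ν & ∀z∀y [χ(z) & y₁<z & … & yᵣ<z → P(e,y) ≠ Q(e,y)].

If e ∉ 0′, then M ⊨ φₑ, since χ holds only of standard elements. If e ∈ 0′, apply (∗) to a numeral exceeding all entries of a solution. This shows that φₑ & ¬h is inconsistent, so φₑ ⊨ h.

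Now suppose θ identifies M. By Theorem 1, some θ-effective test system is adequate for M. Choose an instance as in (T2) for h. By (T1) and the choice of instance,

the instance passes φₑ ⇔ e ∉ 0′.

Given an environment t for M, fix variables that denote the tuple of this instance. Using θ and t, we can enumerate the hypotheses it passes. So the complement of 0′ is r.e. in θ ⊕ t. Since 0′ is r.e., we have 0′ ≤_T θ ⊕ t. □

### 6.1. Discussion

Some worlds reveal the halting problem in their data. For example, ℕ is not n-inductive, but its Π₁ data tell us which Diophantine equations are unsolvable, and so let a machine carry out the original consistency test. Call a world *opaque* if at least one of its environments does not compute 0′. By F5 and the effective completeness theorem, every consistent r.e. extension of EA has an opaque model.

**Corollary 2.1:** Let K be any collection of opaque models of EA. Some computable theorist identifies K ⇔ every member of K is n-inductive. In that case θₙ identifies K.

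So among opaque models of EA there is a largest computably solvable problem, and an induction principle defines it.

The theorist θₙ need not learn the truth about halting. A nonstandard world may be quite wrong about which sentences are consistent. It is enough that the world can exhibit, for each falsehood h, a structure in which h fails and all the true hypotheses hold.

The vocabulary need not be purely arithmetical. The proof of Theorem 2 is unchanged if finitely many empirical predicates are added, provided that bounded formulas of the larger language count as Π₀ and are admitted in the induction axioms of EA.

## 7. Discovery with Background Knowledge

### 7.1. The Effective AE Hierarchy

We now ask how much arithmetic a machine must assume in order to succeed in *all* models of its assumptions, including the standard one.

**Theorem 3:** Let n ≥ 1.

(a) Some computable theorist identifies Mod(IΣₙ⁻).

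(b) Let Γ be an r.e. set of sentences, each Πₙ₊₁ or Σₙ₊₁, such that PA + Γ is consistent. Every theorist that identifies Mod(BΣₙ + Γ) computes 0′.

For (a), the theorist trusts the world's own consistency statements. For (b), we need a model of collection that fails to be n-inductive and whose data carry little information. Lessan [13] and McAloon [15] constructed models in which the standard numbers are definable. We start from a hull of the kind in F4, and replace it by a structure whose environment we can control.

**Proof of Theorem 3(a):** Take one test for each hypothesis h, with guard ¬h and

C_h(φ) = {¬Prov_EA(⌜φ → h⌝)}.

This system is effective. Let M ⊨ IΣₙ⁻, and let h be false in M.

If φ ⊨ h, then Prov_EA(⌜φ → h⌝) is a true Σ₁ sentence, and so holds in M. This gives (T2).

By F3, IΣₙ proves

Prov_EA(⌜φ → h⌝) → (φ → h).

This is a Boolean combination of Σₙ₊₁ sentences, and hence is Σₙ₊₂. By F3 again, it holds in M. So if φ is true in M, the test for h passes φ. This gives (T1), and Theorem 1 applies. □

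**Proof of Theorem 3(b):** Two lemmas are needed. The first is an effective Henkin construction of a kind standard in computable model theory. A *requirement* is a condition of the form "every tuple x satisfies some member of R", where R is a set of Σₙ₊₁ formulas in x. Each Πₙ₊₂ sentence is a requirement.

**Lemma 4:** Let A be a structure for a finite vocabulary whose true Σₙ₊₁ sentences are r.e. in Y. Let a uniformly Y-r.e. sequence of requirements true in A be given. Then some countable structure B satisfies them all and has a Y-computable environment.

*Proof of lemma:* Add the following valid requirements:

- ∀x (β ∨ ¬β), for quantifier-free β;
- ∀x∃y (f(x) = y), for each function symbol or constant f;
- ∀x (β ∨ ∃y β′), for each Πₘ formula β = ∀y β₀ with 1 ≤ m ≤ n, where β′ is the Πₘ₋₁ form of ¬β₀.

We build increasing finite sets Fₛ of Πₙ formulas, each satisfiable in A, starting from the empty set. Satisfiability of such a set is expressed by a Σₙ₊₁ sentence, and so is r.e. in Y.

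At each stage we treat one requirement and one tuple v of variables, arranging that all such pairs are treated. Search for a disjunct ∃y β(x,y) of the requirement such that Fₛ ∪ {β(v,w)} is satisfiable in A, where w is a tuple of new variables. The search ends because the requirement holds in A. Add β(v,w).

Let F be the union of the Fₛ. It is finitely satisfiable, decides all quantifier-free formulas, and names the values of all functions. So it determines a structure B on the variables modulo the equations in F. Under the natural assignment, a quantifier-free formula holds in B iff it belongs to F.

We extend this equivalence to Πₘ formulas, for m ≤ n, by induction. Let β and β′ be as in the third added requirement. If β(v) ∈ F, then by satisfiability no β′(v,w) is in F. By the induction hypothesis none holds in B, so B ⊨ β(v). If β(v) ∉ F, then the requirement put some β′(v,w) in F, so β(v) fails in B.

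Thus a Y-computable enumeration of F is an environment for B, and B meets every requirement. □

**Lemma 5:** Let Y be a completion of PA, and let ρ ∈ Y be Σₙ₊₁. There is a countable structure B such that:

(i) B satisfies BΣₙ, ρ, and every Πₙ₊₁ sentence in Y;

(ii) B has a Y-computable environment;

(iii) B has a Σₙ₊₁-definable element a such that Ind₀(a,d) fails for every infinite d. In particular, B is not n-inductive.

*Proof of lemma:* Over EA, write ρ as ∃x α(x), with α in Πₙ. Let M ⊨ Y, and let a be the least solution of α in M. Since a is definable, the theory of (M,a) is computable in Y. Form D and I as in F4.

We claim that for each Πₙ₋₁ formula δ, with x and y tuples,

(∗∗) I ⊨ ∀x∃y δ(x,y,a) ⇔ for every b ∈ D, M ⊨ ∀x<b ∃y δ(x,y,a).

The forward direction holds because I is a Σₙ₋₁-elementary initial segment of M. For the converse, let b ∈ D. Collection in M gives a w such that M ⊨ ∀x<b ∃y<w δ. This condition on w is equivalent in PA to a Σₙ formula, so there is such a w in D. The witnesses below w lie in I. Since D is cofinal in I, the claim follows.

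Using Y, we can list definitions of all the members of D. So (∗∗) shows that the Σₙ₊₁ sentences true in (I,a) are r.e. in Y. It also shows that every Πₙ₊₁ sentence true in (M,a) is true in (I,a).

Consider these requirements:

1. the Πₙ₊₂ theorems of BΣₙ;
2. the Πₙ₊₁ sentences true in (M,a);
3. for every b there is a Σₙ formula δ such that ∃w δ(w,a) & ∀w≤b ¬δ(w,a).

The first two groups hold in (I,a). For the third, given b ∈ I, choose b′ ∈ D above b, and let δ(w,a) be a Σₙ definition of b′ in M. Witnesses for the leading existential quantifiers of δ(b′,a) can be found in D, so I ⊨ δ(b′,a). No other element satisfies δ in I, because Σₙ formulas persist from I to M.

Apply Lemma 4 to (I,a) and these requirements, and call the resulting structure (B,a). Deleting the formulas that mention the new constant from its environment gives (ii).

The second group of requirements includes α(a) and ∀x<a ¬α(x). Together with F2, this gives (i). It also shows that a is defined in B by α(x) & ∀y<x ¬α(y). By BΣₙ, this formula is equivalent to a Σₙ₊₁ formula.

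Finally, suppose B ⊨ Ind₀(a,d) with d infinite. Lemmas 2 and 3 give a Σₙ-elementary substructure B_p that contains a and is bounded by the code p. So every Σₙ formula δ(w,a) with a solution in B has a solution at most p. This contradicts the third requirement. □

*Proof of theorem resumed:* We first replace the Σₙ₊₁ members of Γ by a single sentence, using a fixed-point device found in Lindström [14].

Let V(k,x) be a universal Πₙ formula. Over EA, the Σₙ₊₁ members of Γ are equivalent to the sentences ∃x V(k,x), where k ranges over an r.e. set. Write that set as {k : ∃z W(k,z)}, with W bounded. Let Prf be a bounded proof predicate for PA + Γ. By the diagonal lemma, choose a Σₙ₊₁ sentence ρ such that EA proves

ρ ↔ ∃r∃s [Prf(r, ⌜¬ρ⌝) & ∀k<r ∀z<r (W(k,z) → V(k, s(k)))].

Suppose PA + Γ refutes ρ, by a proof with code r. Then PA + Γ proves the right-hand side for this r, because only finitely many members of Γ need witnesses. This contradicts the consistency of PA + Γ. So PA + Γ + ρ is consistent.

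It follows that in any model of EA + ρ, the witness r is infinite. Hence such a model satisfies all the Σₙ₊₁ members of Γ.

Now suppose θ does not compute 0′. By F5, choose a completion Y of PA + Γ + ρ such that θ ⊕ Y does not compute 0′. Lemma 5 gives a model B of BΣₙ + Γ that is not n-inductive and has a Y-computable environment. By Theorem 2(b), θ does not identify B. □

**Corollary 3.1 (the effective AE hierarchy):** Let T consist of EA and any selection of the schemes IΣₖ, IΠₖ, BΣₖ, IΣₖ⁻, IΠₖ⁻, for k ≥ 1.

- If T proves IΣₙ⁻, some computable theorist identifies Mod(T).
- Otherwise, X computes a theorist that identifies Mod(T) ⇔ X computes 0′.

*Proof:* If T includes IΣₙ, IΠₙ, IΣₙ⁻, or a scheme with index above n, then T proves IΣₙ⁻ and Theorem 3(a) applies. In all other cases, T follows from BΣₙ + IΠₙ⁻, by F2. The induction axioms of IΠₙ⁻ are Σₙ₊₁ theorems of PA, so Theorem 3(b) applies. We saw in Section 5 that 0′ always suffices. □

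**Corollary 3.2:** For n, k ≥ 1, a computable theorist can identify the Πₙ₊₁ theories of all models of IΣₖ from Πₙ data ⇔ n ≤ k. For BΣₖ, the condition is n < k. Given PA, computable discovery is possible at every level.

**Corollary 3.3:** For no n ≥ 1 can the theorist of [9], Theorem 1, be made computable for the language of arithmetic. Hence computable detection of the truth value of each hypothesis does not imply computable discovery of the true theory.

### 7.2. The Complexity of Solvability

Corollary 3.1 might suggest that some provability condition decides solvability for every background theory. No such condition exists.

**Theorem 4:** For each n ≥ 1, the set of arithmetical sentences τ such that some computable theorist identifies Mod(τ) is Π¹₁-complete.

We write an axiom saying that the numbers up to which induction holds contain a path through a given tree. If the tree has no real path, those numbers cannot be just the standard ones, and θₙ succeeds.

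**Proof of Theorem 4:** Solvability says that there is a program such that an arithmetical condition holds of all sets coding a world, its satisfaction relation, an assignment and an environment. This is Π¹₁.

For hardness, we reduce the well-foundedness of primitive recursive trees S of finite sequences of numbers. We use two classical results.

- There is a Σ₁ formula ξ such that, for each G ⊆ ℕ, the theory PA_G = PA + {ξ(k) : k ∈ G} + {¬ξ(k) : k ∉ G} is consistent (Mostowski [16]).
- For each function f there is a set G whose jump satisfies G′ ≡_T G ⊕ 0′ ≡_T f ⊕ 0′ (Friedberg [2]). Such a G does not compute 0′, since otherwise it would compute G′.

From S we can compute a sentence of arithmetic with an extra predicate G that holds in (ℕ,G) just in case G′ computes an infinite path through S. Let J(z) be ∀x Ind₀(x,z). Relativize the quantifiers of that sentence to J, then replace G by ξ, and conjoin the finitely many axioms of EA. Call the result τ_S.

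In a model M of EA, J holds of every standard element. If it holds of no others, then M ⊨ τ_S just in case the jump of {k ∈ ℕ : M ⊨ ξ(k)} computes a path through S.

*Case 1: S is well founded.* Then in each model of τ_S, J holds of some infinite element. The proof of Theorem 2(a) used n-inductiveness only for the formula ψ₀. So θₙ identifies Mod(τ_S).

*Case 2: S has a path f.* Choose G for f by Friedberg's theorem. By F5, PA_G has a completion Y that does not compute 0′. Let B be given by Lemma 5, with ρ any logically valid Σₙ₊₁ sentence. By clause (i), ξ defines G on the standard elements of B. By clause (iii), J holds of standard elements only. So B ⊨ τ_S. By clauses (ii) and (iii) and Theorem 2(b), no computable theorist identifies B. □

### 7.3. Consistency with Background Knowledge

Kelly and Glymour also ask how methodological principles interact with computable reliability when the data are quantified. A very weak principle is that one should eventually stop contradicting one's background knowledge. An ideal theorist can obey it at no cost, by including that knowledge in its consistency test. A machine cannot.

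**Theorem 5:** Let T be an r.e. extension of EA that is true in ℕ. Suppose a computable theorist θ identifies ℕ and at least one model of each completion of T. Then on some environment for ℕ, infinitely many conjectures of θ are inconsistent with T.

If θ eventually respected T, a true hypothesis could say so. Since θ must discover that hypothesis wherever it holds, the hypothesis would imply its own consistency with T.

**Proof of Theorem 5:** Suppose the conclusion fails. Apply Lemma 1 to ℕ and the property of consistency with T. We obtain a sequence σ and a tuple a of numbers, which we name by numerals. Let R be the r.e. set of pairs (τ^∃(a), φ) such that τ extends σ, φ is a hypothesis, and θ(τ) ⊨ φ.

Fix an elementary axiomatization of T, a Σ₁ definition of R, and the Σₙ₊₁ truth predicate. Let π be a Πₙ₊₁ sentence saying:

> a satisfies σ, and for each (ζ,φ) ∈ R, if ζ is true then Con(T + φ).

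By the choice of σ and a, ℕ ⊨ π. So T + π is consistent.

Take any completion of T + π, and a model M of it that θ identifies. Since a satisfies σ in M, the sequence σ extends to an environment for M whose assignment extends a. On this environment θ eventually entails π. So (ζ,π) ∈ R for some sentence ζ true in M. Membership in R is a true Σ₁ fact, and so holds in M. Since M ⊨ π, it follows that M ⊨ Con(T + π).

The completion was arbitrary, so T + π proves Con(T + π). This contradicts Gödel's second incompleteness theorem. □

**Corollary 5.1:** Some computable theorists identify Mod(PA). Each of them contradicts PA infinitely often on some environment for ℕ.

**Corollary 5.2:** No computable theorist identifies ℕ together with all n-inductive worlds.

*Proof:* Each completion of EA has a countable recursively saturated model, which is n-inductive. So Theorem 5 would apply with T = EA. But EA is equivalent to a single hypothesis, by F2. Hence the conjectures of a theorist that identifies ℕ are eventually consistent and eventually entail EA. □

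This explains why Theorems 2(a) and 3(a) need different theorists.

## 8. Open Questions

Corollary 2.1 concerns opaque worlds. If every environment for a model of EA computes 0′, must some computable theorist identify it? The difficulty is that the computation may depend on a parameter that the theorist cannot locate.

For the theories in Corollary 3.1, the cost of discovery is either nothing or the whole halting problem. We do not know whether some natural principle between BΣₙ and IΣₙ gives an intermediate cost.

Finally, Theorem 1 applies to all worlds, but the tables of Theorem 2 depend on coding. It would be valuable to know what plays the part of induction in groups, fields or graphs.

## 9. Conclusion

A computable theorist can do without the consistency test exactly when the world supplies a substitute for it. In arithmetical worlds whose data need not reveal the halting problem, a substitute exists exactly when Σₙ induction reaches beyond the standard numbers. Along the usual hierarchy of background theories, each further level of mathematical induction makes one further level of the AE hierarchy accessible to machines.

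Background knowledge is usually thought to help a theorist by excluding worlds that the data cannot tell apart. No such help is needed here, since every false hypothesis is eventually refuted. The induction axioms help by guaranteeing that the world contains evidence about what the theorist's own conjectures entail.

## References

[1] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control* 28:125–155, 1975.

[2] R. Friedberg. A criterion for completeness of degrees of unsolvability. *Journal of Symbolic Logic* 22:159–160, 1957.

[3] H. Gaifman and C. Dimitracopoulos. Fragments of Peano's arithmetic and the MRDP theorem. In *Logic and Algorithmic*, pages 187–206. L'Enseignement Mathématique, Geneva, 1982.

[4] P. Hájek and P. Pudlák. *Metamathematics of First-Order Arithmetic.* Springer, 1993.

[5] C. Jockusch and R. Soare. Π⁰₁ classes and degrees of theories. *Transactions of the American Mathematical Society* 173:33–56, 1972.

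[6] R. Kaye. *Models of Peano Arithmetic.* Oxford University Press, 1991.

[7] R. Kaye, J. Paris and C. Dimitracopoulos. On parameter free induction schemas. *Journal of Symbolic Logic* 53:1082–1097, 1988.

[8] K. Kelly. *The Logic of Reliable Inquiry.* Oxford University Press, 1996.

[9] K. Kelly and C. Glymour. *Theory Discovery from Data with Mixed Quantifiers.* Report CMU-PHIL-9, Carnegie Mellon University, 1988.

[10] K. Kelly and C. Glymour. Convergence to the truth and nothing but the truth. *Philosophy of Science* 56:185–220, 1989.

[11] K. Kelly and O. Schulte. The computable testability of theories making uncomputable predictions. *Erkenntnis* 43:29–66, 1995.

[12] D. Leivant. The optimality of induction as an axiomatization of arithmetic. *Journal of Symbolic Logic* 48:182–184, 1983.

[13] H. Lessan. *Models of Arithmetic.* Ph.D. thesis, University of Manchester, 1978. Surveyed in A. Enayat, Hamid Lessan's Models of Arithmetic, arXiv:2611.41073, 2026.

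[14] P. Lindström. *Aspects of Incompleteness.* Lecture Notes in Logic 10, Springer, 1997.

[15] K. McAloon. Completeness theorems, incompleteness theorems and models of arithmetic. *Transactions of the American Mathematical Society* 239:253–277, 1978.

[16] A. Mostowski. A generalization of the incompleteness theorem. *Fundamenta Mathematicae* 49:205–232, 1961.

[17] H. Ono. Reflection principles in fragments of Peano arithmetic. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik* 33:317–333, 1987.

[18] D. Osherson, M. Stob and S. Weinstein. A universal inductive inference machine. *Journal of Symbolic Logic* 56:661–672, 1991.

[19] D. Osherson and S. Weinstein. Paradigms of truth detection. *Journal of Philosophical Logic* 18:1–42, 1989.

[20] J. Paris and L. Kirby. Σₙ-collection schemas in arithmetic. In *Logic Colloquium '77*, pages 199–209. North-Holland, 1978.

[21] H. Putnam. Nonstandard models and Kripke's proof of the Gödel theorem. *Notre Dame Journal of Formal Logic* 41:53–58, 2000.
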